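\documentclass[reqno,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,geometry,enumitem}
\usepackage{natbib}
\bibpunct{(}{)}{,}{a}{}{;}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\DeclareMathOperator{\var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Av}{\mathrm{Av}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}

\title{Minimax estimation of the baseline function in the Cox model, with
high-dimensional covariates missing completely at random}
\author{Claude}
\date{Autonomous unpublished manuscript}

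\begin{document}
\maketitle

\begin{abstract}
We determine how far the oracle inequality of \citet{GLTa} for the baseline
function of a high-dimensional Cox model can be extended to incomplete records.
Each of $p$ bounded covariates is recorded independently with a known probability
$q$, and the covariate law is unknown. The regression parameter lies in a fixed
$\ell_1$-ball and has at most $s$ non-zero coordinates. For a fixed even $s\ge2$,
a bounded baseline function of H\"older smoothness $\gamma$ and non-degenerate
risk sets, the minimax integrated squared risk has order
\[
n^{-2\gamma/(2\gamma+1)}+\min\Big\{1,\frac{\log p}{n\,q^{s/2+1}}\Big\}.
\]
The non-parametric term thus keeps the full sample size. For odd $s$, our bounds
on the second term differ by at most a factor $q$. The upper bound is attained by
an adaptive kernel estimator, for general counting processes. The lower bound uses
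covariate-dependent censoring. Without censoring before the end of the study, it
holds up to a factor $q^{\varepsilon}$, for every $\varepsilon>0$. For a known
regression parameter and $\gamma\ge1$, we find the minimax rate for every fixed
$s\ge2$. It involves the power $q^{(s+1)/2}$.

\medskip
\textit{Keywords:} Cox model; Baseline function; Missing covariates; Counting
processes; Minimax lower bounds; Kernel estimation; Goldenshluger and Lepski
method
\end{abstract}

\section{Introduction}

In the model of \citet{Cox}, an individual at risk with covariates
$Z\in\mathbb{R}^p$ experiences events at the rate
\[
\lambda_0(t,Z)=\alpha_0(t)\exp(\beta_0^TZ).
\]
Our target is the baseline function $\alpha_0$. The dimension $p$ may be much
larger than the sample size $n$, and $\beta_0$ has at most $s$ non-zero
coordinates. We call the corresponding covariates active.

For fully observed covariates, \citet{GLTa} insert a Lasso estimator of $\beta_0$
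into the kernel estimator of \citet{RH} and choose the bandwidth $h$ by the method
of \citet{GL}. Their risk bound is the best compromise between a squared bias and
a variance of order $1/(nh)$, plus a remainder of order $\log(p)/n$ up to powers
of $\log n$. A model selection counterpart is given by \citet{GLTb}, and
\citet{FNL} construct confidence intervals for the cumulative baseline function.

In their breast cancer study, \citet{GLTa} retain 246 of 414 patients after
removing incomplete records, and they remark that missing data deserve a better
treatment. We ask how much of their inequality any such treatment can preserve.
We use the simplest model of missingness, in which each covariate of each
individual is recorded independently with probability $q$.

The difficulty is visible in Breslow's denominator, which needs
$\exp(\beta_0^TZ_i)$ for the individuals at risk. Only about $nq^p$ records are
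complete. Even if the $s$ active covariates were known, only about $nq^s$ records
would contain all of them.

Missing covariates in the Cox model have mostly been studied in fixed dimension,
with a probability of complete observation bounded away from zero; see
\citet{LY} for estimating equations and \citet{NEW} for information bounds.
\citet{ZL} treat inference on $\beta_0$ for a diverging $p<n$ through imputation
models. Rates in $q$ are available for other regression problems. In sparse linear
regression with an unknown design law, \citet{WWBS}, improving on \citet{LW},
obtain the squared error $s\log(p)/(nq^2)$ and a lower bound of order $1/(nq^2)$
for one coordinate. \citet{GKK} use the product form of the exponential to build
unbiased estimators for Ising models with missing entries. The work closest to our
lower bounds is that of \citet{RVSP} on logistic regression with an unknown
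covariate law, where the bounds agree up to constants in the exponent. They use a
Boolean function to build a perturbation that is invisible when fewer than half of
the covariates are recorded. Lemma~\ref{lem:psi} below is a device of the same
kind. We know of no minimax result for the baseline function with missing
covariates.

We prove that, for a fixed even $s$ and under Assumptions~\ref{ass:model}
and~\ref{ass:mask}, the variance term $1/(nh)$ can be kept, and that the remainder
becomes $\log(p)/(nq^{s/2+1})$, with a matching minimax lower bound. For odd $s$
we leave a gap of one factor $q$. Constants depend on $s$ throughout.

The upper bound starts from a familiar device for multiplicative models
\citep[see][]{Mullahy}: part of the relative risk can be moved from the
denominator to the events. Moving half of the active covariates means that neither
side needs more than $s/2$ of them. Used directly, however, this multiplies the
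variance term by $q^{-s/2}$. To avoid that loss, we move the covariates back to
the denominator one at a time. At each step, the contribution of an individual to
the denominator is estimated mainly from the events that this individual
experiences during its next short period at risk. The last step smooths the events
whether or not their covariates were recorded.

Section~\ref{sec:not} sets the framework and Section~\ref{sec:est} describes the
estimator. The oracle inequality and the lower bounds are stated in
Section~\ref{sec:bounds}. Section~\ref{sec:app} gives two consequences, and
Section~\ref{sec:proofs} contains the proofs.

\section{Notations and preliminaries}\label{sec:not}

\subsection{Framework with counting processes}

We use the setting of \citet{ABGK}, with time rescaled to $[0,1]$. Let
$(N_i,Y_i,Z_i)$, $i=1,\dots,n$, be independent copies of $(N,Y,Z)$. The vector $Z$
is measurable at time $0$, the process $Y$ is predictable with values in
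$\{0,1\}$, and the counting process $N$ has intensity
$\alpha_0(t)\e^{\beta_0^TZ}Y(t)$. The number of events need not be bounded, and an
individual may enter and leave the risk set any number of times.

Fix an integer $s\ge2$ and positive constants $R,L,c_Y,c_Z$. We always take
$p\ge s$ and $n\ge s+4$. Write $|b|_0$ for the number of non-zero coordinates of
$b$, and let $\Theta=\{b\in\mathbb{R}^p:|b|_0\le s,\ |b|_1\le R\}$.

\begin{assumption}\label{ass:model}\
\begin{enumerate}[label=\textbf{(\roman*)},leftmargin=*]
\item $|Z|_\infty\le1$, $\beta_0\in\Theta$ and $0\le\alpha_0\le L$.
\item $\E[Y(t)]\ge c_Y$ for all $t\in[0,1]$.
\item $\int_0^1\var(v^TZ\mid Y(t)=1)\,\alpha_0(t)\diff t\ge c_Z|v|_2^2$ whenever
$|v|_0\le2s$.
\end{enumerate}
\end{assumption}

After rescaling, (i) and (ii) are the boundedness and positivity conditions of
\citet{GLTa}. Condition (iii) makes the model identifiable. It plays the part of
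the compatibility condition in the analysis of the Lasso by \citet{Huang}.

\begin{assumption}\label{ass:mask}
The variables $O_{ij}$, $i\le n$, $j\le p$, are independent Bernoulli variables
with a known parameter $q\in(0,1]$, independent of the individuals. We observe
$N_i$, $Y_i$ and $(O_{ij},O_{ij}Z_{ij})_{j\le p}$ for $i=1,\dots,n$.
\end{assumption}

Assumption~\ref{ass:mask} is in force in the whole paper.

\subsection{Notations}

We write $\|\cdot\|_2$ for the norm of $\mathbb{L}^2([0,1])$,
$\|\xi\|_{(w)}=(\E|\xi|^w)^{1/w}$ for a random variable $\xi$, and $A_0$ for the
measure $\alpha_0(t)\diff t$. For $J\subset\{1,\dots,p\}$, let $Z_J=(Z_j)_{j\in J}$
and
\[
\pi_i(J)=\prod_{j\in J}\frac{O_{ij}}{q},\qquad\text{so that}\qquad
\E[\pi_i(J)^l]=q^{-(l-1)|J|}\quad(l\ge1).
\]
The product of $\pi_i(J)$ and a function of $Z_{i,J}$ is observable. We set
\[
m=\lfloor s/2\rfloor,\qquad d=\lceil s/2\rceil+1,\qquad
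\delta_n=\frac{1}{n\,q^{(s+1)/2}}.
\]

For $\gamma>0$, let $\cP_\gamma$ be the set of models satisfying
Assumption~\ref{ass:model} in which the derivative of $\alpha_0$ of order
$\lceil\gamma\rceil-1$ is H\"older with exponent $\gamma-\lceil\gamma\rceil+1$ and
constant $L$. The subclass $\cP_\gamma^{\rm cens}$ consists of right-censored
survival models:
\[
N(t)=\ind_{\{T\le t\wedge T'\}},\qquad Y(t)=\ind_{\{T\wedge T'\ge t\}},
\]
where the survival time $T$ and the censoring time $T'$ are independent given $Z$.
The subclass $\cP_\gamma^{\rm unc}$ corresponds to $T'=1$. For a class $\cP$,
\[
\cR_n(\cP)=\inf_{\tilde\alpha}\sup_{P\in\cP}\E_P\|\tilde\alpha-\alpha_0\|_2^2 ,
\]
where the infimum is over all estimators. We write $\cR_n^{\circ}(\cP)$ when the
estimators may also use $\beta_0$.

The positive constants $c,C$ may change from line to line. They may depend on
$s,R,L,c_Y,c_Z,\gamma$ and the kernel, but never on $n$, $p$ or $q$. The symbol
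$\asymp$ denotes equality up to such constants.

\section{Estimation procedure}\label{sec:est}

We form $s+4$ disjoint groups of $n_0=\lfloor n/(s+4)\rfloor$ individuals. Each
occurrence of $\Av[\cdot]$ in a definition denotes the average over a group that
has not been used before.

For $b\in\Theta$ and $0\le k\le m$, let $J_k$ consist of the $k$ smallest indices
in the support of $b$, or of the whole support if it is smaller. Let $J'_k$ be the
rest of the support. Then $|J_k|\le k$ and $|J'_k|\le s-k$. The functions
\[
f_k(z)=\exp\Big(-\sum_{j\in J_k}b_jz_j\Big),\qquad
g_k(z)=\exp\Big(\sum_{j\in J'_k}b_jz_j\Big)
\]
take values in $[\e^{-R},\e^R]$ on $[-1,1]^p$ and satisfy
\begin{equation}\label{eq:split}
f_k(z)\,\e^{\beta_0^Tz}=g_k(z)\,\e^{(\beta_0-b)^Tz}.
\end{equation}

\subsection{Preliminary estimation of $\beta_0$}

We replace the partial likelihood by comparisons of pairs. With $i$ in the first
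group and $i'$ in the second, define for $j=1,\dots,p$
\[
\hat U_j(b)=\frac1{n_0^2}\sum_{i,i'}\pi_i(J_m\cup\{j\})\,\pi_{i'}(J'_m\cup\{j\})\,
f_m(Z_i)g_m(Z_{i'})(Z_{ij}-Z_{i'j})\int_0^1Y_{i'}\diff N_i .
\]
Each term uses at most $d$ covariates of each individual. Let $\hat\beta$ minimize
$|\hat U(b)|_\infty$ over the finite set $\Theta\cap(n^{-1}\mathbb{Z})^p$.

\begin{proposition}\label{prop:beta}
Under Assumption~\ref{ass:model},
$\E|\hat\beta-\beta_0|_1^2\le C\log(p)/(nq^{d})$.
\end{proposition}

\subsection{Estimation of $\alpha_0$}

From now on $b=\hat\beta$, or $b=\beta_0$ if $\beta_0$ is known.

\subsubsection{Reconstruction of the denominator}

With $b$ held fixed, let $S_k(u)=\E[g_k(Z)Y(u)]$. Breslow's denominator
corresponds to $S_0$. Every $S_k$ takes values in $[c_Y\e^{-R},\e^R]$, and we
denote by $\Pi$ the projection onto this interval. We start from
\[
\hat S_m(u)=\Pi\,\Av\big[\pi(J'_m)g_m(Z)Y(u)\big].
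\]
For $k=m-1,\dots,0$, we first estimate $A_0$ by the discrete measure
\begin{equation}\label{eq:clock}
\mu(\diff t)=\frac{\Av[\pi(J_{k+1})f_{k+1}(Z)\diff N(t)]}{\hat S_{k+1}(t)} .
\end{equation}
For a path $y:[0,1]\to\{0,1\}$, the quantity $\mu_y(I)=\int_Iy\,\diff\mu$ is the
estimated exposure of $y$ during $I$. Put $F=q^{k-(s-1)/2}\ge1$ and
\[
H_y(u,t)=F\,y(u)y(t)\,\ind_{\{u<t,\ \mu_y((u,t))<1/F\}},\qquad
W_y(u)=y(u)\big(1-F\mu_y((u,1])\big)_+ .
\]
We then define
\begin{equation}\label{eq:step}
\hat S_k(u)=\Pi\,\Av\Big[\pi(J_k)f_k(Z)\int_0^1H_Y(u,t)\diff N(t)
+\pi(J'_k)g_k(Z)W_Y(u)\Big].
\end{equation}

The first term follows an individual at risk at time $u$ for $1/F$ further units
of exposure, and needs only $k$ covariates. The second term needs $s-k$
covariates, but it vanishes unless less than $1/F$ units of exposure remain. For
every path, the times at which this happens carry an exposure of order at most
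$1/F$. Our choice of $F$ balances the two resulting errors:
\begin{equation}\label{eq:balance}
\frac{F}{nq^{k+1}}=\frac{1}{F\,nq^{s-k}}=\delta_n .
\end{equation}

\begin{proposition}\label{prop:S}
Under Assumption~\ref{ass:model}, for every fixed $b\in\Theta$,
\[
\E\int_0^1(\hat S_0-S_0)^2\diff A_0\le C\big(\delta_n+|b-\beta_0|_1^2\big).
\]
\end{proposition}

For comparison, the inverse probability weighted average that estimates $S_0$
directly has a variance of order $1/(nq^s)$ when $|b|_0=s$ and $q\le1/2$.

\subsubsection{Kernel estimator}

\begin{assumption}\label{ass:kernel}
The kernels $K_h:[0,1]^2\to\mathbb{R}$, $0<h\le1/2$, satisfy, for a constant $C_K$,
\[
|K_h|\le C_K/h,\qquad \sup_t\int_0^1|K_h(t,u)|\diff u\le C_K,\qquad
\sup_u\int_0^1|K_h(t,u)|\diff t\le C_K .
\]
\end{assumption}

We also write $K_h$ for the associated operator on $\mathbb{L}^2([0,1])$, whose
norm is at most $C_K$. The assumption covers the convolution kernels of
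\citet{GLTa}. It also covers the boundary kernels
\begin{equation}\label{eq:boundary}
K_h(t,u)=\frac1hK\Big(\frac{u-t}{h}\Big)\ind_{\{t\le1/2\}}
+\frac1hK\Big(\frac{t-u}{h}\Big)\ind_{\{t>1/2\}},
\end{equation}
where $K$ is bounded, supported on $[0,1]$, has integral one, and satisfies
$\int x^jK(x)\diff x=0$ for the integers $1\le j<\gamma$. Using one last group for
all bandwidths, we set
\[
\hat\alpha_h(t)=\Av\Big[\int_0^1\frac{K_h(t,u)}{\hat S_0(u)}\diff N(u)\Big].
\]
No covariate of this group is needed.

\subsubsection{Adaptive selection of the bandwidth}

We use the version of the Goldenshluger and Lepski rule studied by \citet{LM}. Let
$\cH_n=\{2^{-j}:1\le j\le\log_2n\}$, $V(h)=\kappa/(nh)$ and
\[
\mathcal{A}(h)=\max_{h'\in\cH_n,\,h'\le h}
\big\{\|\hat\alpha_h-\hat\alpha_{h'}\|_2^2-V(h')\big\}_+,\qquad
\hat h=\underset{h\in\cH_n}{\arg\min}\{\mathcal{A}(h)+V(h)\}.
\]
The final estimator $\hat\alpha$ is $\hat\alpha_{\hat h}$ truncated to $[0,L]$.

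\section{Non-asymptotic bounds for the baseline function}\label{sec:bounds}

Let $B(h)=\max_{h'\in\cH_n,\,h'\le h}\|K_{h'}\alpha_0-\alpha_0\|_2^2$.

\begin{theorem}\label{th:oracle}
Under Assumptions~\ref{ass:model} and~\ref{ass:kernel}, there is a constant
$\kappa_0$, depending only on $s,R,L,c_Y,C_K$, such that for $\kappa\ge\kappa_0$,
\[
\E\|\hat\alpha-\alpha_0\|_2^2\le C\min_{h\in\cH_n}\{B(h)+V(h)\}
+C\frac{\log p}{n\,q^{\lceil s/2\rceil+1}}+C\frac{\log n}{n}.
\]
If $\beta_0$ is known and $b=\beta_0$, the second term can be replaced by
$C\delta_n$.
\end{theorem}

Neither $B(h)$ nor $V(h)$ depends on $q$. The next theorem limits what any
estimator can gain on the second term. Its conditions on the constants ensure that
the classes contain our examples.

\begin{theorem}\label{th:lower}
Let $\gamma>0$, $R\ge1$, $L\ge2$ and $c_Y,c_Z\le10^{-4}$. Then
\begin{equation}\label{eq:lowcens}
\cR_n(\cP^{\rm cens}_\gamma)\ge c\,n^{-\frac{2\gamma}{2\gamma+1}}
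+c\min\Big\{1,\frac{\log p}{n\,q^{\lfloor s/2\rfloor+1}}\Big\}.
\end{equation}
Moreover, for every $\varepsilon>0$ there is $c_\varepsilon>0$, independent of
$n,p,q$, such that
\begin{equation}\label{eq:lowunc}
\cR_n(\cP^{\rm unc}_\gamma)\ge c\,n^{-\frac{2\gamma}{2\gamma+1}}
+c_\varepsilon\,q^{\varepsilon}
\min\Big\{1,\frac{\log p}{n\,q^{\lfloor s/2\rfloor+1}}\Big\}.
\end{equation}
\end{theorem}

The examples behind \eqref{eq:lowcens} have censoring that depends on the
covariates. Inequality \eqref{eq:lowunc} shows that removing the censoring does
not lower the exponent of $q$. The covariates in both examples are not centered,
which Assumption~\ref{ass:model} permits. For $q=1$, the term $\log(p)/n$ then has
the same origin as for the dense linear functionals of \citet{CG}.

For the kernels \eqref{eq:boundary}, Taylor's formula gives $B(h)\le Ch^{2\gamma}$
on $\cP_\gamma$. Since the loss of $\hat\alpha$ is at most $L^2$, the two theorems
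give the minimax rate.

\begin{corollary}\label{cor:rate}
Under the conditions of Theorem~\ref{th:lower}, if $s$ is even, then
\[
\cR_n(\cP_\gamma)\asymp\cR_n(\cP_\gamma^{\rm cens})\asymp
n^{-\frac{2\gamma}{2\gamma+1}}+\min\Big\{1,\frac{\log p}{n\,q^{s/2+1}}\Big\}.
\]
This rate is attained by $\hat\alpha$ with $\kappa=\kappa_0$ and the kernels
\eqref{eq:boundary}, whose construction needs only an upper bound on $\gamma$.
\end{corollary}

For odd $s$, the exponents of $q$ in the lower and upper bounds are $(s+1)/2$ and
$(s+3)/2$, and we do not determine the exact rate. When $\beta_0$ is known, as
when a published risk score is recalibrated on a new cohort, we can treat both
parities.

\begin{theorem}\label{th:known}
Under the conditions of Theorem~\ref{th:lower}, for $\gamma\ge1$ and every
$s\ge2$,
\[
\cR^\circ_n(\cP_\gamma)\asymp\cR^\circ_n(\cP_\gamma^{\rm cens})\asymp
n^{-\frac{2\gamma}{2\gamma+1}}+\min\Big\{1,\ \frac{1}{n\,q^{(s+1)/2}},\
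\big(nq^{\lceil s/2\rceil}\big)^{-\frac{2\gamma}{2\gamma+1}}\Big\}.
\]
\end{theorem}

For even $s$, the exponent $(s+1)/2$ is not an integer, so $nq^{(s+1)/2}$ does not
count the individuals with some set of covariates recorded. The least favorable
baseline functions in this regime oscillate on the time scale $\sqrt q$. At that
scale, two sources of information have the same size: the events of individuals
with $s/2$ active covariates recorded, and the exits from the risk set of those
with $s/2+1$ recorded.

\section{Applications}\label{sec:app}

In this section $s$ is even and the conditions of Theorem~\ref{th:lower} hold.

\subsection{How many entries can be missing}

By Corollary~\ref{cor:rate}, the rate $n^{-2\gamma/(2\gamma+1)}$ of a model without
covariates is attainable if and only if
\[
\log p=O\big(n^{1/(2\gamma+1)}q^{s/2+1}\big).
\]
Uniformly consistent estimation is possible if and only if
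$\log p=o(nq^{s/2+1})$.

As an example, take $s=10$, $\gamma=2$ and $p=n$. For $q=n^{-1/40}$, the minimax
rate is still $n^{-4/5}$. About $n^{3/4}$ records contain ten given covariates, and
the classical rate for a sample of that size is $n^{-3/5}$. For $q=n^{-1/8}$, with
probability tending to one no record contains these ten covariates, yet the minimax
risk is of order $n^{-1/4}\log n$. These are statements about statistical limits:
our $\hat\beta$ searches over all supports, which is impractical unless $s$ is
small.

\subsection{Identification from partial records}

Under Assumption~\ref{ass:model}, the laws of $(N,Y,Z_J)$ with $|J|\le s/2+1$
determine $\beta_0$ and $A_0$. Indeed, they determine $\E[\hat U(b)]$, whose only
zero in $\Theta$ is $\beta_0$ by \eqref{eq:ident} below. With $b=\beta_0$, Equation
\eqref{eq:split} then gives $A_0(\diff t)=\E[f_m(Z)\diff N(t)]/S_m(t)$.

The laws with $|J|\le s/2$ do not suffice. They are the same under the two models
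$P_{j,1}$ and $P_{j,-1}$ of Section~\ref{sec:cens}, whose baseline functions
differ.

\section{Proofs}\label{sec:proofs}

We prove the two propositions and the oracle inequality first. We then give the
construction shared by the lower bounds, and prove Theorems~\ref{th:lower}
and~\ref{th:known}.

Two standard facts are used repeatedly. Since the intensity is at most $L\e^R$, we
have $\E[\e^{N(1)}]\le\exp((\e-1)L\e^R)$. For a predictable process $H$, the
Doob--Meyer decomposition gives
\begin{equation}\label{eq:second}
\E\Big(\int H\diff N\Big)^2\le C\,\E\int H^2Y\diff A_0
+C\,\E\Big(\int|H|Y\diff A_0\Big)^2 .
\end{equation}

\subsection{Proof of Proposition \ref{prop:beta}}

Let $\nu=nq^d$. Since $|\hat\beta-\beta_0|_1\le2R$, we may assume $\log p\le\nu$.

\medskip
$\bullet$ Study of $U(b)=\E[\hat U(b)]$. Put $v=\beta_0-b$. By \eqref{eq:split} and
symmetrization in two independent individuals,
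\[
U(b)=\frac12\int_0^1\E\Big[Y_1(t)Y_2(t)g_m(Z_1)g_m(Z_2)
\big(\e^{v^TZ_1}-\e^{v^TZ_2}\big)(Z_1-Z_2)\Big]A_0(\diff t).
\]
Hence $|U(b)|_\infty\le C|v|_1$. As $|v^TZ|\le2R$, the mean value theorem also gives
\[
v^TU(b)\ge\e^{-4R}\int_0^1(\E Y(t))^2\var(v^TZ\mid Y(t)=1)A_0(\diff t)
\ge\e^{-4R}c_Y^2c_Z\frac{|v|_1^2}{2s}.
\]
Therefore
\begin{equation}\label{eq:ident}
c|b-\beta_0|_1\le|U(b)|_\infty\le C|b-\beta_0|_1\qquad\text{for all }b\in\Theta.
\end{equation}
Rounding $\beta_0$ towards zero gives a point of the grid within $\ell_1$-distance
$s/n$. Comparing $\hat\beta$ with this point, we obtain
\begin{equation}\label{eq:basic}
|\hat\beta-\beta_0|_1\le C\sup_{b\in\Theta}|\hat U(b)-U(b)|_\infty+C/n .
\end{equation}

$\bullet$ Study of the supremum. We use Bernstein's inequality in moment form
\citep[Theorems 2.3 and 2.10]{BLM}. If $n_0$ independent copies of $\xi$ satisfy
$\E|\xi|^l\le l!\,C^lq^{-d(l-1)}$ for all integers $l\ge2$, then their centered
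average has $\|\cdot\|_{(w)}$-norm at most $C'u_w$ for $w\ge2$, where
$u_w=\sqrt{w/\nu}+w/\nu$.

Fix sets $J,J'$ of size at most $d$ and monic monomials $M,M'$, and let
\[
\Xi=\frac1{n_0^2}\sum_{i,i'}\pi_i(J)\pi_{i'}(J')M(Z_i)M'(Z_{i'})
\int Y_{i'}\diff N_i,\qquad
\Gamma=\frac1{n_0}\sum_i\pi_i(J)N_i(1).
\]
Let $\Xi_1$ be the conditional expectation of $\Xi$ given the first group. Both
$\Xi_1$ and $\Gamma$ are averages of i.i.d.\ variables bounded in absolute value by
$\pi_i(J)N_i(1)$. Thus $\|\Xi_1-\E\Xi\|_{(w)}\le Cu_w$ and
$\|\Gamma\|_{(w)}\le C(1+u_w)$. Given the first group, $\Xi$ is an average over
$i'$ of i.i.d.\ variables bounded by $\Gamma\pi_{i'}(J')$, so
$\|\Xi-\Xi_1\|_{(w)}\le Cu_w\|\Gamma\|_{(w)}$. Altogether,
\[
\|\Xi-\E\Xi\|_{(w)}\le Cu_w(1+u_w).
\]

For $l\ge1$, let $\Xi^*_l$ be the maximum of $|\Xi-\E\Xi|$ over all $J,J'$ and all
$M,M'$ of total degree $l$. There are at most $(p+1)^{2d}(2p)^l\le p^{Cl}$ choices.
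Taking $w=Cl\log p\ge2$ and bounding the $w$-th power of the maximum by the sum of
the $w$-th powers gives $\|\Xi_l^*\|_{(2)}\le Cl^2\sqrt{\log(p)/\nu}$.

In the power series of $f_m(z)g_m(z')(z_j-z'_j)$, the absolute values of the
coefficients of degree $l$ add up to at most $2R^{l-1}/(l-1)!$. Hence
\[
\Big\|\sup_{b\in\Theta}|\hat U(b)-U(b)|_\infty\Big\|_{(2)}
\le\sum_{l\ge1}\frac{2R^{l-1}}{(l-1)!}\|\Xi^*_l\|_{(2)}
\le C\sqrt{\frac{\log p}{\nu}} .
\]
With \eqref{eq:basic}, this proves the proposition.\qed

\subsection{Proof of Proposition \ref{prop:S}}

Since $\hat S_0$ is bounded, we may assume $\delta_n\le1$. Put $v=\beta_0-b$,
$\Delta=|v|_1$ and $\mathcal{E}_k=\int(\hat S_k-S_k)^2\diff A_0$. A direct variance
bound gives
\begin{equation}\label{eq:start}
\E[\mathcal{E}_m]\le\frac{C}{nq^{\lceil s/2\rceil}}\le C\delta_n .
\end{equation}
It is enough to prove, for $0\le k<m$, that
\begin{equation}\label{eq:rec}
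\E[\mathcal{E}_k\mid\hat S_{k+1}]\le C(\mathcal{E}_{k+1}+\delta_n+\Delta^2).
\end{equation}

We fix $k$ and work conditionally on $\hat S_{k+1}$. Let $\nu=nq^{k+1}$. By
\eqref{eq:balance}, $F/\nu=\delta_n$, so $1\le F\le\nu$. Almost surely no two
individuals jump at the same time, so the atoms of $\mu$ are at most $C/\nu$.

Suppose $y(u)=1$. The integral $\int H_y(u,t)\mu(\diff t)$ equals $F\mu_y((u,1])$
if this number is below one. Otherwise it lies in $[1,1+CF/\nu]$. Thus, for all $y$
and $u$,
\begin{equation}\label{eq:telescope}
0\le\int H_y(u,t)\mu(\diff t)+W_y(u)-y(u)\le C\delta_n .
\end{equation}

For $t\in[0,1]$, let $I_y(t)$ be the set of $t'\in[0,1]$ such that the open
interval between $t$ and $t'$ has $\mu_y$-measure less than $1/F$. It is an
interval containing $t$. Put
\[
G_y(t)=F\int_{I_y(t)}y\,\diff A_0 .
\]
From the definitions,
\begin{equation}\label{eq:HG}
\int H_y(u,t)A_0(\diff t)\le G_y(u),\qquad \int W_y^2\diff A_0\le G_y(1)/F .
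\end{equation}
The next two lemmas compare the estimated exposure with the true one. Their
constants do not depend on the deterministic Borel path $y$.

\begin{lemma}\label{lem:G}
For all $y$ and $t$, $\E[G_y(t)^4]\le C$.
\end{lemma}

\begin{proof}
For a deterministic Borel set $I$, $\mu(I)$ is the average of $n_0$ independent
copies of a variable $\xi\ge0$. Assumption~\ref{ass:model}(ii) gives
$\E\xi\ge cA_0(I)$, and \eqref{eq:second} gives $\E\xi^2\le Cq^{-k-1}A_0(I)$.
Chernoff's bound, with $\e^{-x}\le1-x+x^2/2$ for $x\ge0$, yields for $A_0(I)>0$
\begin{equation}\label{eq:lowertail}
\Prob\big(\mu(I)\le\E\xi/2\big)\le\exp\Big(-\frac{n_0(\E\xi)^2}{8\,\E\xi^2}\Big)
\le\e^{-c\nu A_0(I)}\le\e^{-cFA_0(I)} .
\end{equation}
Let $x>0$. On each side of $t$, when possible, choose a deterministic point $t'$
such that the set $I$ of times strictly between $t$ and $t'$ with $y=1$ satisfies
$A_0(I)=x/F$. If $G_y(t)>2x$, then one of these points exists and belongs to
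$I_y(t)$, so that $\mu(I)<1/F$. For $x$ larger than a constant we have
$1/F\le\E\xi/2$. Then \eqref{eq:lowertail} gives
$\Prob(G_y(t)>2x)\le2\e^{-cx}$.
\end{proof}

\begin{lemma}\label{lem:D}
Let $\mathcal{D}_y(u)=\int H_y(u,t)(\mu-A_0)(\diff t)$. For all $y$,
\[
\E\int\mathcal{D}_y^2\diff A_0\le C(\mathcal{E}_{k+1}+\delta_n+\Delta^2).
\]
\end{lemma}

\begin{proof}
Consider the filtration of the group used in \eqref{eq:clock}, with its covariates
and its variables $O_{ij}$ included at time $0$. By \eqref{eq:split}, $\mu$ has
compensator $\rho\,\diff A_0$, where
\[
\rho(t)=\frac{1}{n_0\hat S_{k+1}(t)}\sum_i\pi_i(J_{k+1})g_{k+1}(Z_i)
\e^{v^TZ_i}Y_i(t).
\]
Write $\mathcal{D}_y=T_1+T_2$, with
\[
T_1(u)=\int H_y(u,\cdot)(\diff\mu-\rho\,\diff A_0),\qquad
T_2(u)=\int H_y(u,\cdot)(\rho-1)\diff A_0 .
\]

$\bullet$ Study of $T_1$. The process $t\mapsto\mu_y((u,t))$ is adapted and
left-continuous, so $H_y(u,\cdot)$ is predictable. The martingale isometry and
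\eqref{eq:telescope} give
\[
\E[T_1(u)^2]=\E\sum_tH_y(u,t)^2\mu(\{t\})^2
\le\frac{CF}{\nu}\,\E\int H_y(u,t)\mu(\diff t)\le C\delta_n .
\]

$\bullet$ Study of $T_2$. By the Cauchy--Schwarz inequality,
\[
\int T_2^2\diff A_0\le\iiint H_y(u,t)H_y(u,t')(\rho(t)-1)^2
A_0(\diff t')A_0(\diff u)A_0(\diff t).
\]
If $H_y(u,t)H_y(u,t')\ne0$, then $u$ and $t'$ both lie in $I_y(t)\cap\{y=1\}$. So
the right-hand side is at most $\int(\rho-1)^2G_y^2\diff A_0$. We have
\[
|\E\rho(t)-1|\le C|\hat S_{k+1}(t)-S_{k+1}(t)|+C\Delta .
\]
Expanding the fourth moment of an i.i.d.\ average gives
$\E(\rho(t)-\E\rho(t))^4\le C(\nu^{-2}+\nu^{-3})\le C\delta_n^2$. By the
Cauchy--Schwarz inequality and Lemma~\ref{lem:G},
\[
\E[(\rho(t)-1)^2G_y(t)^2]
\le C\big\{(\hat S_{k+1}(t)-S_{k+1}(t))^2+\Delta^2+\delta_n\big\}.
\]
Integration with respect to $A_0$ proves the lemma.
\end{proof}

We now prove \eqref{eq:rec}. The projection $\Pi$ can only reduce the error, so we
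consider the average $\tilde S_k$ in \eqref{eq:step} before projection. Its
individuals are independent of $\mu$. Given $\mu$, the process $H_Y(u,\cdot)$ is
predictable for the individual concerned. Given $Y$, the two lemmas apply with
$y=Y$.

\medskip
$\bullet$ Study of the bias. By \eqref{eq:split},
\[
\E[\tilde S_k(u)\mid\mu]=\E\Big[g_k(Z)\Big\{\e^{v^TZ}\int H_Y(u,t)A_0(\diff t)
+W_Y(u)\Big\}\Bigm|\mu\Big].
\]
Subtracting $S_k(u)=\E[g_k(Z)Y(u)]$ and using \eqref{eq:telescope} and
\eqref{eq:HG}, we find
\[
\big|\E[\tilde S_k(u)\mid\mu]-S_k(u)\big|
\le C\,\E\big[\delta_n+|\mathcal{D}_Y(u)|+\Delta G_Y(u)\bigm|\mu\big].
\]
By Jensen's inequality and the two lemmas, the square of this quantity, integrated
with respect to $A_0$, has expectation at most
$C(\mathcal{E}_{k+1}+\delta_n+\Delta^2)$.

\medskip
$\bullet$ Study of the variance. By \eqref{eq:second}, \eqref{eq:HG} and
Lemma~\ref{lem:G},
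\[
\E\Big(\int H_Y(u,t)\diff N(t)\Big)^2\le C\,\E[FG_Y(u)+G_Y(u)^2]\le CF,\qquad
\E\int W_Y^2\diff A_0\le\frac CF .
\]
Hence, by \eqref{eq:balance},
\[
\E\int\var(\tilde S_k(u)\mid\mu)A_0(\diff u)
\le\frac{CF}{nq^k}+\frac{C}{Fnq^{s-k}}\le C\delta_n .
\]
This proves \eqref{eq:rec} and the proposition.\qed

\subsection{Proof of the oracle inequality in Theorem \ref{th:oracle}}

Let $\bar\alpha(t)=\alpha_0(t)\E[\e^{\beta_0^TZ}Y(t)]/\hat S_0(t)$. The groups that
define $b$ are independent of the others. Proposition~\ref{prop:S}, applied
conditionally on $b$, gives
\begin{equation}\label{eq:pseudo}
\E\|\bar\alpha-\alpha_0\|_2^2\le C\big(\delta_n+\E|b-\beta_0|_1^2\big).
\end{equation}
Until the last sentence of the proof we condition on $\hat S_0$. Then
$\xi_h=\hat\alpha_h-K_h\bar\alpha$ is the average of $n_0$ centered i.i.d.\
elements $\zeta_i$ of $\mathbb{L}^2([0,1])$.

Since $\|K_h(\cdot,u)\|_2^2\le C_K^2/h$ and $N(1)$ has bounded moments, we have
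$\E\|\zeta_1\|_2^4\le C/h^2$. In particular $\E\|\xi_h\|_2^2\le C_1/(nh)$ for a
constant $C_1$. For deterministic $\varphi$, Inequality \eqref{eq:second} and the
bound on the operator norm of $K_h$ give
$\E\langle\zeta_1,\varphi\rangle^2\le C\|\varphi\|_2^2$. Therefore
$\E\langle\zeta_1,\zeta_2\rangle^2\le C/h$. As $nh\ge1$,
\[
\var\|\xi_h\|_2^2\le\frac{\E\|\zeta_1\|_2^4}{n_0^3}
+\frac{2\E\langle\zeta_1,\zeta_2\rangle^2}{n_0^2}\le\frac{C}{n^2h}.
\]
Take $\kappa_0=12C_1$. The inequality $(x-a)_+\le x^2/(4a)$ for $a>0$ yields
\begin{equation}\label{eq:dev}
\sum_{h\in\cH_n}\E\big\{\|\xi_h\|_2^2-V(h)/6\big\}_+
\le\sum_{h\in\cH_n}\frac{3\var\|\xi_h\|_2^2}{V(h)}\le C\frac{\log n}{n}.
\end{equation}

Fix $h\in\cH_n$. For $h'\le h$, write
$\hat\alpha_h-\hat\alpha_{h'}=\xi_h-\xi_{h'}+(K_h-K_{h'})\bar\alpha$. Since
$V(h')\ge V(h)$,
\[
\mathcal{A}(h)\le6\max_{h'\in\cH_n}\big\{\|\xi_{h'}\|_2^2-V(h')/6\big\}_+
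+CB(h)+C\|\bar\alpha-\alpha_0\|_2^2 .
\]
The quantity $\|\hat\alpha_{\hat h}-\hat\alpha_h\|_2^2$ is at most
$\mathcal{A}(h)+V(\hat h)$ if $\hat h\le h$, and at most $\mathcal{A}(\hat h)+V(h)$
otherwise. By the definition of $\hat h$, both are at most
$2\{\mathcal{A}(h)+V(h)\}$. Finally,
\[
\|\hat\alpha_h-\alpha_0\|_2^2\le3\|\xi_h\|_2^2+3B(h)
+3C_K^2\|\bar\alpha-\alpha_0\|_2^2 .
\]
The theorem follows by taking expectations and using \eqref{eq:pseudo},
\eqref{eq:dev}, Proposition~\ref{prop:beta} and $\delta_n\le1/(nq^d)$.\qed

\subsection{Intermediate lemmas for the lower bounds}

Let $1\le r\le s$. Let $\mathsf{P}_0$ be the product law under which
$Z_1,\dots,Z_r$ are uniform on $[0,1]$ and the other coordinates are uniform on
$\{0,1\}$. Here and below, $Z_j$ denotes a coordinate of the generic vector $Z$. Put
\[
x(z)=\exp\Big(\frac{z_1+\dots+z_r}{2r}\Big)\in[1,\sqrt{\e}\,],\qquad
\chi_j=2z_j-1\quad(j>r).
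\]
For an integer $l\ge0$, let $\mathsf{E}_l$ be the expectation under the law
proportional to $x^l\,\diff\mathsf{P}_0$. This is again a product law, and
\begin{equation}\label{eq:tilt}
\mathsf{E}_0[x^l\psi\mid Z_J]=\mathsf{E}_0[x^l\mid Z_J]\,\mathsf{E}_l[\psi\mid Z_J]
\end{equation}
for every bounded $\psi$.

\begin{lemma}\label{lem:psi}
Let $1\le a\le r$ and $D\ge1$ be integers. There are functions
$\psi_1,\dots,\psi_D$ of $(z_1,\dots,z_r)$, bounded by $C^D$, such that for
$1\le l\le D$, $0\le l'\le D$ and $J\subset\{1,\dots,r\}$,
\[
\mathsf{E}_{l'}[\psi_l\mid Z_J]=
\begin{cases}
0&\text{if }l'\ne l\text{ and }|J|<a,\\
1&\text{if }l'=l\text{ and }|J|\le r-a.
\end{cases}
\]
\end{lemma}

\begin{proof}
Let $\mathcal{L}_0,\dots,\mathcal{L}_D$ be the orthonormal Legendre polynomials on
$I=[1,\e^{1/(2r)}]$, and let $c_{il}$ be the coefficient of $w^l$ in
$\mathcal{L}_i(w)$. By Rodrigues' formula, $|c_{il}|$ and $\sup_I|\mathcal{L}_i|$
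are at most $C^D$. Put $Q_l=\sum_ic_{il}\mathcal{L}_i$. Expanding $w^{l'}$ in the
Legendre basis and reading off the coefficient of $w^l$ shows that
$\int_IQ_l(w)w^{l'}\diff w=\ind_{\{l=l'\}}$. For $z\in[0,1]$, define
\[
\varphi_l(z)=\frac{\e^{z/(2r)}}{2r}\,Q_l\big(\e^{z/(2r)}\big)
\int_0^1\e^{lu/(2r)}\diff u .
\]
Then $|\varphi_l|\le C^D$, and a change of variables gives
$\mathsf{E}_{l'}[\varphi_l(Z_j)]=\ind_{\{l=l'\}}$ for $j\le r$.

Let $\mathcal{T}$ be the multilinear polynomial on $\mathbb{R}^r$ that equals
$\ind_{\{u_1+\dots+u_r\ge a\}}$ on $\{0,1\}^r$, and put
\[
\psi_l(z)=\mathcal{T}\big(\varphi_l(z_1),\dots,\varphi_l(z_r)\big).
\]
It is bounded by $C^D$ for a larger $C$. By independence, the operator
$\mathsf{E}_{l'}[\,\cdot\mid Z_J]$ replaces every argument outside $J$ by
$\ind_{\{l=l'\}}$. If these arguments are $0$ and $|J|<a$, the remaining
multilinear polynomial vanishes on $\{0,1\}^J$, hence everywhere. If they are $1$
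and there are at least $a$ of them, it equals $1$ on $\{0,1\}^J$, hence everywhere.
\end{proof}

For $D=1$ we write $\psi=\psi_1$. By \eqref{eq:tilt},
\begin{equation}\label{eq:hidden}
\mathsf{E}_0[\psi\mid Z_J]=0\ \text{ if }|J|<a,\qquad
\mathsf{E}_0[x(1-\psi)\mid Z_J]=0\ \text{ if }|J|\le r-a .
\end{equation}

All our examples have $|\beta_0|_1\le1$, $|\beta_0|_0\le s$ and
$1/2\le\alpha_0\le2$. In all of them, the measure $\Prob(Z\in\cdot\,,Y(t)=1)$ is at
least $(\e^{-4}/2)\mathsf{P}_0$. Thus $\E Y(t)\ge\e^{-4}/2$ and
$\var(v^TZ\mid Y(t)=1)\ge\e^{-4}|v|_2^2/24$. So Assumption~\ref{ass:model} holds
under the conditions of Theorem~\ref{th:lower}.

The outcome $\omega$ of an individual is an event at $t<1$, a censoring at $t<1$,
or survival until time $1$. Densities of $(\omega,Z)$ are taken with respect to
$\lambda\otimes\mathsf{P}_0$, where $\lambda$ is Lebesgue measure on each of the
first two parts and a unit mass on the third. For uncensored models the second part
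is omitted.

\begin{lemma}\label{lem:mixture}
Let $r<s$. Suppose that for each $j>r$ and $\sigma=\pm1$, the class $\cP$ contains
a model $P_{j,\sigma}$ with baseline function $1-\sigma\theta$ and density
\[
\phi_0(\omega,z_1,\dots,z_r)+\sigma\chi_j\,\phi_1(\omega,z_1,\dots,z_r),
\qquad\text{where }\phi_0\ge10^{-3}.
\]
Put $X=q\sum_{J\subset\{1,\dots,r\}}q^{|J|}
\|\mathsf{E}_0[\phi_1\mid Z_J]\|_\infty^2$, where the conditional expectation is
taken with $\omega$ fixed. There is $c>0$ such that $nX\le c\log p$ implies
$\cR_n(\cP)\ge\theta^2/4$.
\end{lemma}

\begin{proof}
Since $\chi_j$ is centered, $\phi_0$ is a probability density. Let $Q$ be the law
of one observed record under $\phi_0$, and let $J=\{j'\le r:O_{j'}=1\}$. The
likelihood ratio of one observed record under $P_{j,\sigma}$ with respect to $Q$ is
\[
\ell_j=1+\sigma O_j\chi_j\,
\frac{\mathsf{E}_0[\phi_1\mid Z_J]}{\mathsf{E}_0[\phi_0\mid Z_J]}.
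\]
Under $\phi_0$, the $\chi_j$ are independent signs, independent of
$(\omega,Z_1,\dots,Z_r,O)$. Hence $\E_Q[\ell_j\ell_{j'}]=1$ for $j\ne j'$, and
$\E_Q[\ell_j^2]\le1+CX$.

Let $\bar P_\sigma$ be the uniform mixture over $j$ of the laws of the observed
sample. Its chi-square divergence from $Q^{\otimes n}$ is at most
$(\e^{CnX}-1)/(p-r)$. Because $r<s\le p$, we have
$\log(1+(p-r)/4)\ge c'\log p$ for a constant $c'>0$. So the divergence is at most
$1/4$ when $c$ is small. Each $\bar P_\sigma$ is then within total variation
distance $1/4$ of $Q^{\otimes n}$, and the two mixtures are within $1/2$ of each
other.

Any test between them therefore errs with average probability at least $1/4$. Apply
this to the test that selects the constant $1\pm\theta$ closer to the estimator.
When it errs, the loss is at least $\theta^2$.
\end{proof}

We also use Assouad's lemma \citep[Theorem 2.12]{Tsy} in the following form. Fix a
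non-zero smooth function $\varphi:\mathbb{R}\to[0,1]$ with compact support in
$(0,1)$. For an integer $M\ge1$ and $\sigma\in\{0,1\}^M$, let
\begin{equation}\label{eq:bumps}
\eta_\sigma(t)=\theta\sum_{i=1}^M\sigma_i\,\varphi(Mt-i+1).
\end{equation}
Consider models with baseline functions $1+\eta_\sigma$. Suppose that changing one
coordinate of $\sigma$ gives a Kullback--Leibler divergence of at most $1/n$
between the laws of one observed record. Then every estimator has risk at least
$c\theta^2$ under one of these models. The H\"older condition and the bound
$\alpha_0\le2$ hold when $\theta M^\gamma$ is below a small constant.

\subsection{Proof of Theorem \ref{th:lower}}

It suffices to bound the risk from below by each of the two terms separately.

For the first term, take $\beta_0=0$, $Z\sim\mathsf{P}_0$, $T'=1$ and the baseline
functions $1+\eta_\sigma$. For hazards $\alpha,\alpha'\ge1$, the divergence is
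\[
\E\int_0^1 Y\{\alpha\log(\alpha/\alpha')-\alpha+\alpha'\}\diff t
\le\|\alpha-\alpha'\|_2^2 ,
\]
which is at most $\theta^2/M$ for neighbors. The choice
$M=\lfloor n^{1/(2\gamma+1)}\rfloor$ and $\theta^2=cM/n$ gives the classical bound
$cn^{-2\gamma/(2\gamma+1)}$. It holds even if $\beta_0$ is known.

For the second term, take $r=2m-1$ and $a=m$. The conditions $|J|<a$ and
$|J|\le r-a$ then both read $|J|<m$. For $0<\theta\le1/5$, $j>r$ and
$\sigma=\pm1$, give $T$ the time-constant hazard
\[
\Lambda=x(z)(1+\sigma\theta\chi_j)\in[4/5,2].
\]
This is a Cox model with $\alpha_0=1-\sigma\theta$. Its coefficients are $1/(2r)$
for the first $r$ covariates and $\log\{(1+\sigma\theta)/(1-\sigma\theta)\}$ for
the $j$-th. Thus $|\beta_0|_0=2m\le s$ and $|\beta_0|_1\le1$.

\subsubsection{Censored data}\label{sec:cens}

Let $Z$ have density $1-\sigma\theta\chi_j\psi$, where
$\theta\|\psi\|_\infty\le1/2$, and let the censoring hazard be $4-\Lambda$. This
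defines $P_{j,\sigma}$. Given $Z$, the density of the outcome on its three parts is
$\e^{-4t}\Lambda$, $\e^{-4t}(4-\Lambda)$ and $\e^{-4}$.

Multiply by the density of $Z$ and use $\chi_j^2=1$. The result has the form
required in Lemma~\ref{lem:mixture}, with $\phi_1$ equal on the three parts to
\[
\theta\e^{-4t}x(1-\psi),\qquad-\theta\e^{-4t}\{4\psi+x(1-\psi)\},\qquad
-\theta\e^{-4}\psi .
\]
The function $\phi_0$ is the average of the densities for $\sigma=\pm1$, so
$\phi_0\ge(2/5)\e^{-4}>10^{-3}$.

By \eqref{eq:hidden}, $\mathsf{E}_0[\phi_1\mid Z_J]=0$ for $|J|<m$. In particular,
a record with at most $m$ covariates has the same law under $P_{j,1}$ and
$P_{j,-1}$. Moreover $X\le C\theta^2q^{m+1}$. The choice
$\theta^2=c\min\{1,\log(p)/(nq^{m+1})\}$ proves \eqref{eq:lowcens}.

\subsubsection{Uncensored data}

The outcome density now involves all powers of $\Lambda$, and we cancel the first
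$D$ of them. Let $D\ge1$ be the smallest integer with $(D!)^2\ge q^{-m}$. Write
$(1\pm\theta)^l=e_l(1\pm t_l)$, where
\[
0<e_l\le(1+\theta)^l,\qquad
0\le t_l=\tanh(l\operatorname{artanh}\theta)\le2l\theta .
\]
Put $\Psi=\sum_{l=1}^Dt_l\psi_l$, so that $\|\Psi\|_\infty\le C^D\theta$. We shall
choose $\theta$ such that $\|\Psi\|_\infty\le1/2$. Let $Z$ have density
$1-\sigma\chi_j\Psi$, and let $T'=1$.

Given $Z$, the outcome density is $\Lambda\e^{-t\Lambda}$ for an event at $t$ and
$\e^{-\Lambda}$ for survival. In both cases it equals
$\sum_{l\ge0}c_l(\omega)\Lambda^l$ with $|c_l|\le(l+1)/l!$. The joint density has
the form required in Lemma~\ref{lem:mixture}, with $\phi_0\ge(2/5)\e^{-2}$ and
\[
\phi_1=\sum_{l\ge0}c_l(\omega)\,e_l\,x^l\,(t_l-\Psi).
\]
Since $e_lx^l\le2^l$, we have $\|\phi_1\|_\infty\le C^D\theta$.

If $|J|<m$, Lemma~\ref{lem:psi} gives $\mathsf{E}_l[\Psi\mid Z_J]=t_l$ for
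$0\le l\le D$. By \eqref{eq:tilt}, only the terms with $l>D$ remain after
conditioning. Hence
\[
\|\mathsf{E}_0[\phi_1\mid Z_J]\|_\infty
\le\sum_{l>D}\frac{(l+1)2^l}{l!}\big(2l\theta+\|\Psi\|_\infty\big)
\le\frac{C^D\theta}{D!}.
\]
It follows that
\[
X\le C^D\theta^2q\big\{q^m+(D!)^{-2}\big\}\le2C^D\theta^2q^{m+1}.
\]
Take $\theta^2=C_2^{-D}\min\{1,\log(p)/(nq^{m+1})\}$ with a large constant $C_2$.
Then $\theta\le1/5$, $\|\Psi\|_\infty\le1/2$, and Lemma~\ref{lem:mixture} applies.

By the choice of $D$, $((D-1)!)^2\le q^{-m}$. The ratio
$C_2^D/((D-1)!)^{2\varepsilon/m}$ is bounded in $D$, so
$C_2^{-D}\ge c_\varepsilon q^{\varepsilon}$. This proves \eqref{eq:lowunc}.\qed

\subsection{Proof of Theorem \ref{th:known}}

Let $\nu=nq^{\lceil s/2\rceil}$.

\medskip
$\bullet$ Upper bound. Theorem~\ref{th:oracle} with $b=\beta_0$ gives the bound
$Cn^{-2\gamma/(2\gamma+1)}+C\min\{1,\delta_n\}$. This is the claim if $\nu<1$. It
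is also the claim if $s$ is odd, since then $\delta_n=1/\nu$.

For even $s$ and $\nu\ge1$, consider in addition the estimator
$t\mapsto\int K_h(t,u)\mu(\diff u)$, with the kernels \eqref{eq:boundary} and the
measure \eqref{eq:clock} for $k=m-1$. Given $\hat S_m$, its mean is
$K_h(\alpha_0S_m/\hat S_m)$ and its integrated variance is at most $C/(\nu h)$. By
\eqref{eq:start}, its risk is at most $C\{h^{2\gamma}+1/(\nu h)\}$. The bandwidth
$h=\nu^{-1/(2\gamma+1)}/2$ gives $C\nu^{-2\gamma/(2\gamma+1)}$. We use whichever of
the two estimators has the smaller bound.

\medskip
$\bullet$ Lower bound. The first term was obtained in the proof of
Theorem~\ref{th:lower}. For the second, take $r=s$, $a=m+1$, $Z\sim\mathsf{P}_0$
and the fixed relative risk $\e^{\beta_0^Tz}=x(z)$. Let $\alpha_0=1+\eta$, with
$\eta=\eta_\sigma$ as in \eqref{eq:bumps}, and put $w=\eta/(1+\eta)$. We choose the
censoring so that
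\[
\Prob(Y(t)=1\mid Z=z)=G(t,z):=\e^{-4t}\{1-w(t)\psi(z)\}.
\]
Note that $w(0)=w(1)=0$. Given $Z$, the density of an event at $t$ is then
\[
\alpha_0xG=\e^{-4t}\{x+\eta\,x(1-\psi)\},
\]
and the density of a censoring at $t$ must be
\[
-\partial_tG-\alpha_0xG=\e^{-4t}\{4-x+(w'-4w)\psi-\eta\,x(1-\psi)\}.
\]
When $\theta M$ is below a small constant, these two functions and $G$ are at least
$\e^{-4}/2$. The censoring hazard $-\partial_tG/G-\alpha_0x$ is then positive, so
such a censoring time exists. Survival until time $1$ has probability $\e^{-4}$ for
every $z$ and $\sigma$.

Changing $\sigma_i$ alters the densities only for $t\in((i-1)/M,i/M)$. There
$|\eta|\le\theta$ and $|w'-4w|\le C\theta M$. By \eqref{eq:hidden}, the term
$x(1-\psi)$ disappears from the observed density unless at least
$s-a+1=\lceil s/2\rceil$ active covariates are recorded. The term $\psi$ disappears
unless at least $m+1$ are recorded. Hence the chi-square divergence between
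neighboring laws of one observed record, which bounds the Kullback--Leibler
divergence, is at most
\begin{equation}\label{eq:twosources}
\frac{C\theta^2}{M}\big(q^{\lceil s/2\rceil}+M^2q^{m+1}\big).
\end{equation}

Let $M_0=q^{-1/2}$ for even $s$ and $M_0=1$ for odd $s$. Then $M_0/\nu=\delta_n$,
and $M^2q^{m+1}\le q^{\lceil s/2\rceil}$ for $M\le M_0$. With
$\bar\nu=\max\{1,\nu\}$, choose
\[
M=\big\lfloor\min\{M_0,\bar\nu^{1/(2\gamma+1)}\}\big\rfloor,\qquad
\theta^2=c_1M/\bar\nu .
\]
Since $\gamma\ge1$, we have $\theta M\le\theta M^\gamma\le\sqrt{c_1}$. For a small
constant $c_1$, all these models belong to $\cP_\gamma^{\rm cens}$ and
\eqref{eq:twosources} is at most $1/n$. Assouad's lemma gives a risk of at least
$c\theta^2$, and
\[
\theta^2\ge\frac{c_1}{2}\min\big\{1,\ \delta_n,\ \nu^{-2\gamma/(2\gamma+1)}\big\}.
\]
This completes the proof.\qed

\end{document}
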